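# A Convex Problem on Which Ordered Gradient Aggregation Diverges Under Every Stopping Rule with a Low Peak Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the ordered gradient approach, the workers whose gradients have changed the most transmit first, and a stopping rule silences the rest. We ask how much a better stopping rule could save. We construct $M$ convex $L$-smooth losses in dimension $M+2$, with a strongly convex average, on which the approach with step size $1/L$ diverges under every rule that admits between $1$ and $cM$ transmissions per iteration. Here $c$ is a very small universal constant, and the rule may be adaptive, randomized, or know the losses. For a constant step size $\alpha\le 1/L$, a per-iteration cap of order $\lceil\alpha LM\rceil$ is necessary and sufficient. In contrast, the same update with step size $1/(16L)$ is known to converge with one uniformly random transmission per iteration. Our bound concerns the peak transmission rate and does not constrain rules that allow occasional large bursts.**

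***Index Terms*—distributed learning, incremental aggregated gradient, lower bounds, ordered transmissions.**

## I. Introduction

In this paper, we study the limits of ordered transmissions for the problem

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{with}\quad f(\theta)\triangleq\frac1M\sum_{m=1}^M f_m(\theta),\tag{1}$$

where worker $m$ holds a convex $L$-smooth loss $f_m$ and $f$ is $\mu$-strongly convex. A server stores the last gradient received from each worker and steps against the average of the stored gradients. The difference between a worker's current and stored gradients is its *innovation*.

The ordered gradient (OG) approach of Chen, Sadler and Blum [1], which builds on ordered detection [2], collects innovations in decreasing order of norm. Its stopping rule ensures that the guaranteed descent per transmission is at least that of gradient descent (GD). The censoring method LAG-WK [3] also favors large innovations. The rule in [1] comes from conservative inequalities and can admit all $M$ workers in one iteration. One may therefore hope that a better rule could always stop after $o(M)$ transmissions.

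Results for other orders support this hope. With cyclic order, the update is the incremental aggregated gradient method, whose guarantees require a step size that shrinks with $M$ [4]–[6]. With uniformly random order, it is the stochastic average gradient (SAG) method, which converges with step size $1/(16L)$ and one transmission per iteration [7]. Moreover, in coordinate descent, greedy selection has guarantees at least as good as those of uniform selection [8].

There are also reasons for doubt. The error-feedback analysis of [9], [10] applies to OG, but covers only step sizes $O(b/(ML))$ when $b$ workers transmit per iteration. Failures of SAG under nonrandom orders were observed experimentally in [11]. Greedy sparsification without memory can diverge [12], although stored gradients repair that failure [9]. We know of no earlier lower bound for the largest-innovation order that holds for arbitrary stopping rules.

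We show that no stopping rule with a low peak rate makes this order stable. A single convex instance defeats every rule that admits at least one transmission per iteration and at most $cM$ per accumulated step size $1/L$. The step sizes may be chosen adaptively in $(0,1/L]$. One consequence holds for condition numbers $L/\mu\ge16M$, constant step sizes and a fixed number of transmissions per iteration. In this setting, ordering needs a factor of order $M$ more transmissions than random selection, in the worst case and at high accuracy.

Section II describes the methods and the hard instance. Section III proves the lower bound and a matching upper bound. Section IV gives a linear regression example with explicit constants, and Section V concludes. We write $f^*=\min f$ and $(a)_+=\max\{a,0\}$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. The local losses of [1] correspond to $f_m/M$, which changes neither the order nor the update.

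## II. Ordered Gradient Methods and a Hard Instance

Let $\hat\theta_m$ be the point at which worker $m$ last transmitted. We consider the following family of methods.

**Algorithm 1** OG with an arbitrary stopping rule.

Initialize $\hat\theta_m=\theta^0$ for all $m$. For $k=0,1,2,\ldots$:

1. The server broadcasts $\theta^k$, and worker $m$ computes $\delta_m=\nabla f_m(\theta^k)-\nabla f_m(\hat\theta_m)$.
2. Workers transmit $\delta_m$ in decreasing order of $\|\delta_m\|$, with ties broken arbitrarily. Each one that transmits sets $\hat\theta_m=\theta^k$.
3. After $b_k\ge1$ transmissions, the server stops them and sets

$$\theta^{k+1}=\theta^k-\alpha_kv^k,\qquad v^k=\frac1M\sum_{m=1}^M\nabla f_m(\hat\theta_m).\tag{2}$$

We place no restriction on how $b_k$ and $\alpha_k$ are computed. To compare runs with different step sizes, define the clock and the *peak rate*

$$t_k=L\sum_{j<k}\alpha_j,\qquad B=\sup_{t\ge0}\ \sum_{k:\,t\le t_k<t+1}b_k.\tag{3}$$

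With the step size $1/L$ used in [1], we have $B=\sup_k b_k$, and GD has $B=M$. With a constant step size $\alpha\le1/L$ and $b_k\le b$, we have $B\le2b/(\alpha L)$.

The update (2) moves a particle with velocity $-v^k$, and each transmission gives the particle a kick. We will arrange that the workers selected by ordering kick it almost tangentially, always in the same direction of rotation. Its angular momentum then keeps growing. This resembles motion under the curl forces of mechanics [13]. Here every worker's force is a gradient, and the rotation comes from the selection.

We take $L=1$, since the general case follows by multiplying the losses by $L$. Let $\eta>0$ be a sufficiently small absolute constant, and put

$$\rho=\eta^6,\qquad\sigma=\eta^{10}.$$

Constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on $\eta$, on $M$, or on the constant $c$ chosen later. Assume $M\ge\rho^{-2}$, write $\theta=(x,w)\in\mathbb C\times\mathbb R^M$, and define

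$$n_m=e^{2\pi im/M},\qquad u_m=(\eta-i)n_m.$$

For $\xi=(y,z)\in\mathbb C\times\mathbb R$, let

$$\Phi_m(\xi)=\frac14\|\xi\|^2+\frac z{16}\bigl(2\|\xi\|+\langle n_m,y\rangle\bigr).$$

The losses are

$$f_m(x,w)=\Phi_m(\rho x,w_m)+\frac\sigma2\langle u_m,x\rangle^2-M\,\mathbf 1_{\{m=1\}}\operatorname{Re}x.\tag{4}$$

The first term determines the worker's place in the order, through its private coordinate $w_m$. The second supplies the kick, and the third starts the motion.

Away from the origin, the Hessians of $z\|\xi\|$ and $z\langle n_m,y\rangle$ have norms at most $3$ and $1$. Hence the Hessian of $\Phi_m$ has eigenvalues in $[1/16,15/16]$. Also, $\Phi_m$ is continuously differentiable with $\nabla\Phi_m(0)=0$. It follows that each $f_m$ is convex and $1$-smooth, and that $f$ is $1/(16M)$-strongly convex.

The next lemma describes which worker can come first. We write $\hat\theta_m=(\hat x_m,\hat w^{(m)})$ and $a_m=|\hat x_m|$, and we denote the planar part of $\delta_m$ by $\delta_m^x$.

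*Lemma 1:* There is an absolute constant $C\ge1$ such that the following holds for all sufficiently small $\eta$. Let the current point be $(x,w)$ with $r=|x|>0$, and suppose that

$$\|w\|\le\sigma r,\qquad\|\hat w^{(m)}\|\le\sigma a_m\ \text{ for all }m,\qquad\sum_ma_m^2\le\eta^{11}Mr^2.\tag{5}$$

Then any worker $m$ with the largest innovation satisfies either

$$|\delta_m^x+i\sigma\eta x|\le C\sigma\eta^2r\tag{6}$$

or

$$a_m\ge\tfrac54r\quad\text{and}\quad|\delta_m^x|\le C\sigma a_m.\tag{7}$$

*Proof:* Let $s_m(y)=2|y|+\langle n_m,y\rangle$. Then $|y|\le s_m(y)\le3|y|$ and $\partial_z\Phi_m(y,0)=s_m(y)/16$. Smoothness of $\Phi_m$, (5), and $\rho^2=\sigma\eta^2$ give

$$\delta_m^x=\sigma\langle u_m,x-\hat x_m\rangle u_m+O\bigl(\sigma\eta^2(r+a_m)\bigr).\tag{8}$$

The only other nonzero coordinate of $\delta_m$ is the $w_m$ coordinate, which equals $\frac\rho{16}(s_m(x)-s_m(\hat x_m))+O(\sigma(r+a_m))$. Since $\sigma/\rho=\eta^4$,

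$$\frac{16}\rho\|\delta_m\|=|s_m(x)-s_m(\hat x_m)|+O\bigl(\eta^4(r+a_m)\bigr).\tag{9}$$

We also have the identity

$$s_m(x)=3r-\frac r2\,|n_m-x/r|^2.\tag{10}$$

At least $\eta^2M/4$ workers have $|n_m-x/r|\le\eta^2$. By (5), at most $\eta^3M$ workers have $a_m>\eta^4r$. Some worker therefore belongs to the first set and not to the second. For that worker, and hence for the winner, the quantity (9) is at least $(3-O(\eta^4))r$.

Now let $m$ be the winner. If $a_m\ge5r/4$, then (8) gives (7). Otherwise $s_m(\hat x_m)-s_m(x)\le11r/4$, so the lower bound on (9) forces

$$s_m(x)-s_m(\hat x_m)\ge(3-O(\eta^4))r.$$

By (10) and $s_m(\hat x_m)\ge a_m$, this implies $a_m=O(\eta^4r)$ and $|n_m-x/r|=O(\eta^2)$. Consequently,

$$\langle u_m,x-\hat x_m\rangle=\eta r+O(\eta^2r),\qquad u_m=-ix/r+O(\eta).$$

Substitution in (8) gives (6). ∎

We call a transmission *regular* if it satisfies (6), and *exceptional* otherwise. By (7), an exceptional transmission requires the radius to have shrunk since that worker last transmitted.

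## III. Divergence and Communication Analysis

We analyze runs that obey the following restriction, where $c>0$ is a universal constant chosen after $\eta$.

*Assumption 1:* For all $k$, $0<\alpha_k\le1/L$ and $b_k\ge1$. The peak rate satisfies $B\le cM$.

This assumption implies $t_k\to\infty$.

*Theorem 1:* There is a universal constant $c>0$ such that, for every $M\ge1/c$ and $L>0$, there are convex $L$-smooth losses on $\mathbb R^{M+2}$ with an $L/(16M)$-strongly convex average and the following property. Every run of Algorithm 1 from $\theta^0=0$ that satisfies Assumption 1 obeys

$$f(\theta^k)-f^*\ge c\,\bigl(f(\theta^0)-f^*\bigr)\quad\text{for all }k,\tag{11}$$

and

$$\liminf_{k\to\infty}\frac{\ln\|\theta^k\|}{t_k}\ge\frac c{\sqrt M}.\tag{12}$$

The instance is (4), again with $L=1$. To prepare the proof, interpolate the iterates linearly, placing $\theta^k=(x^k,w^k)$ at time $t_k$. Let $p$ be minus the planar part of the average stored gradient. Between transmissions $\dot x=p$, and a transmission changes $p$ by $-\delta_m^x/M$. Iteration $0$ changes no stored gradient, so $x(t)=t$ on $[0,t_1]$.

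A *moment* means either a time between iterations or the instant just before or after an individual transmission. We consider only moments with $t>0$. Put $r=|x|$, $r_k=|x^k|$ and $\beta=\sigma\eta/M$, and define

$$A=\int_0^t|p|^2\,dt',\qquad q=\beta\sum_{\text{transmissions so far}}r^2,\qquad E=\bar xp-A-iq.\tag{13}$$

Each term in the sum uses the radius at which that transmission occurred. The error $E$ starts at zero. It is constant between transmissions, because $\frac d{dt}(\bar xp)=|p|^2$. When $E$ is small, $q$ is close to the angular momentum $\operatorname{Im}(\bar xp)$.

*Lemma 2:* Let $0<\gamma\le1/4$ and $c\le10^{-3}$. Suppose that Assumption 1 holds and that $|E|\le\gamma q$ at all moments up to a given one. Up to that moment, $r>0$ and the following statements hold.

(i) If $(r,q)$ with $q>0$ and $(r',q')$ are the values at an earlier and a later moment, then
$$\ln(r/r')\le\gamma^2\bigl(1+\ln(q'/q)\bigr).$$

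(ii) $q\le20\sqrt c\,r^2$.

(iii) $\sqrt\beta\int_0^{t_k}\sqrt q\,dt=O(c^{1/8})\,r_k$.

(iv) If $t_k\ge1$, then $r_k^2\ge\frac{\alpha_0}3\exp\bigl(\sqrt\beta\,(t_k-1)/3\bigr)$.

*Proof:* While $q=0$ we have $x=t$. Afterwards $\operatorname{Im}(\bar xp)\ge(1-\gamma)q>0$. Thus $r>0$.

For $q>0$, put $\omega=q/r^2$ and $h=A/q$. Between transmissions,

$$\frac d{dt}\ln r=\frac{\operatorname{Re}(\bar xp)}{r^2}\ge(h-\gamma)\omega,\qquad\dot h=\frac{|p|^2}q\ge(1-\gamma)^2\omega\ge\frac\omega2.\tag{14}$$

A transmission leaves $r$ and $A$ unchanged and increases $\omega$ by $\beta$.

(i) Consider

$$W=\ln r-(\gamma-h)_+^2+\gamma^2\ln q.$$

Between transmissions, (14) gives $\dot W\ge(h-\gamma)\omega+(\gamma-h)_+\omega\ge0$. With $r$ and $A$ fixed,

$$\frac{\partial W}{\partial\ln q}=\gamma^2-2h(\gamma-h)_+\ge0.$$

Thus $W$ never decreases. Since $0\le(\gamma-h)_+^2\le\gamma^2$, claim (i) follows.

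(ii) Let $Z=\omega e^{2(1-h)_+}$, with $Z=0$ while $q=0$. Then $\omega\le Z\le8\omega$. Between transmissions, (14) gives

$$\frac d{dt}\ln Z\le-2(h-\gamma)\omega-\omega\mathbf 1_{\{h<1\}}\le-\frac\omega2,$$

so $\dot Z\le-Z^2/16$. With $r$ and $A$ fixed,

$$\frac{\partial Z}{\partial\omega}=e^{2(1-h)_+}\bigl(1+2h\mathbf 1_{\{h<1\}}\bigr)\le e^2.$$

Hence each transmission adds at most $8\beta$ to $Z$.

Suppose that $Z>12\sqrt c$ at some moment, and let $\ell$ be the time elapsed since the last moment with $Z\le12\sqrt c$. At most $cM(\ell+1)$ transmissions occurred in that interval. Between them, $Z$ decreased at rate at least $9c$. Since $\beta M\le1$,

$$Z\le12\sqrt c+8c(\ell+1)-9c\ell\le20\sqrt c.$$

This proves (ii).

(iii) and (iv) The ratio $\psi=A/r^2$ is continuous across transmissions. Between them, (ii) gives

$$\dot\psi=\frac{|\bar xp-A|^2-A^2}{r^4}\le(1+\gamma)^2\frac{q^2}{r^4}-\psi^2\le1-\psi^2.$$

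While $\psi\ge2$, the quantity $1/\psi$ grows at rate at least $3/4$. Therefore $\psi\le2$ for $t\ge1$. Let $V_k$ be the value of $A+q$ just before the transmissions of iteration $k$. We obtain

$$V_k\le3r_k^2\quad\text{if }t_k\ge1.\tag{15}$$

The transmissions of iteration $j\ge1$ add at least $\beta r_j^2$ to $q$. After them,

$$r_j|p|\ge|A+iq|-\gamma q\ge(A+q)/3\ge V_j/3.$$

The following step adds $\alpha_j|p|^2$ to $A$. Using $\alpha_j\le1$, we find

$$V_{j+1}\ge V_j+\beta r_j^2+\frac{\alpha_jV_j^2}{9r_j^2}\ge V_j\Bigl(1+\tfrac23\sqrt{\beta\alpha_j}\Bigr)\ge V_je^{\sqrt\beta\,\alpha_j/3}.\tag{16}$$

Since $V_1=\alpha_0$ and $t_1\le1$, (15) and (16) prove (iv).

If $t_k<1$, then (iii) follows from (ii), because $q$ is nondecreasing. Suppose that $t_k\ge1$. For $t\in(t_j,t_{j+1})$ with $j<k$, (15) and (16) give

$$q(t)\le V_{j+1}\le6r_k^2e^{-\sqrt\beta(t_k-t)/3}.$$

Also, $q(t)\le20\sqrt c\,r_k^2$ by (ii). The geometric mean of these two bounds yields

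$$\sqrt{q(t)}\le(120\sqrt c)^{1/4}\,r_k\,e^{-\sqrt\beta(t_k-t)/12}.$$

Integration proves (iii). ∎

Part (i) allows a stopping rule to pull the iterate inward, but only by greatly increasing $q$. This is what makes the exceptional transmissions negligible.

*Proof of Theorem 1:* Put $\gamma=2C\eta$, with $C$ from Lemma 1. Fix $\eta$ small enough for that lemma and for

$$\gamma\le\tfrac14,\qquad2\eta^{-1}e^{1-1/(5\gamma^2)}\le\eta.\tag{17}$$

Then take $c\le\min\{10^{-3},\rho^2\}$ sufficiently small in terms of $\eta$.

We use induction over the transmissions in iterations $k\ge1$. The claim is that (5) holds just before each transmission, and that $|E|\le\gamma q$ holds just after it. Consider a transmission in iteration $k$, and assume the claim for all earlier ones. Lemma 2 then applies up to the moment just before it.

*Step 1: condition (5) holds.* Each nonzero $a_m$ is the radius of a distinct earlier transmission. Thus Lemma 2(ii) gives

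$$\sum_ma_m^2\le\frac q\beta\le\frac{20\sqrt c}{\sigma\eta}Mr^2\le\eta^{11}Mr^2$$

for small $c$.

Every stored point is either the origin or the point of an earlier transmission. By induction, $\|\hat w^{(m)}\|\le\sigma a_m$ has therefore held throughout. The $w_m$ coordinate of the average stored gradient comes from worker $m$ alone, and its magnitude is at most $(\rho+\sigma)a_m/M\le a_m/M$. Hence $\|\dot w\|\le\sqrt{q/\beta}/M$. By Lemma 2(iii),

$$\|w^k\|\le\frac{O(c^{1/8})}{M\beta}\,r_k=\frac{O(c^{1/8})}{\sigma\eta}\,r_k\le\sigma r_k$$

for small $c$. This proves (5).

Workers that have already transmitted in iteration $k$ now have zero innovation. The next worker therefore has the largest innovation among all $M$ workers, and Lemma 1 applies.

*Step 2: the error remains small.* A transmission changes $E$ by

$$-\frac{\bar x\delta_m^x}M-i\beta r^2=-\frac{\bar x}M\bigl(\delta_m^x+i\sigma\eta x\bigr).$$

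For a regular transmission, this has magnitude at most $C\eta\beta r^2$. All regular transmissions up to and including the present one therefore contribute at most $C\eta q$.

For an exceptional transmission, (7) bounds the magnitude by $2C\eta^{-1}\beta a_m^2$. Associate it with the previous transmission of the same worker, which added exactly $\beta a_m^2$ to $q$. Distinct exceptional transmissions have distinct predecessors.

If there are exceptional transmissions up to and including the present one, let $q_0$ be the value of $q$ just after the latest of their predecessors. Their total contribution is at most $2C\eta^{-1}q_0$. Between that predecessor and the moment just before its exceptional successor, the radius fell by a factor of at least $5/4$. Lemma 2 covers both moments. Since $\ln(5/4)>1/5$, part (i) gives

$$q_0\le e^{1-1/(5\gamma^2)}q.$$

Combining the two contributions and using (17),

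$$|E|\le\Bigl(C\eta+2C\eta^{-1}e^{1-1/(5\gamma^2)}\Bigr)q\le\gamma q.$$

This completes the induction.

*Step 3: the conclusions follow.* Lemma 2(iv) now holds for the entire run. It gives (12) when $c\le\sqrt{\sigma\eta}/6$.

For (11), note that $f(0)=0$, $\|\nabla f(0)\|=1$, and $f(x,w)\ge\rho^2|x|^2/32-|x|$. Hence

$$-8/\rho^2\le f^*\le-1/2.$$

If $r_k\le1/4$, then $f(\theta^k)-f^*\ge1/4$. If $r_k>1/4$, then $\|w^k\|\le\sigma r_k$ implies

$$\partial_{w_m}f_m(\theta^k)\ge\rho r_k/16-\sigma r_k\ge\rho/128\quad\text{for all }m.$$

Subtracting $\rho/128$ from every private coordinate lowers every $f_m$ by at least $2^{-15}\rho^2$. In both cases the relative error is at least $2^{-18}\rho^4$, and we take $c$ below this value. ∎

Three variations need no further argument.

- The stored gradients may be initialized to zero. Only worker 1 has a nonzero gradient at the origin, so it transmits first and the run is unchanged.
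- The order may be slightly inaccurate. The proof of Lemma 1 only needs each transmitted innovation to have norm at least $1-\eta^4$ times the largest.
- $L$ can be made the exact smoothness constant of $f$. Add a coordinate $z$ and the term $Lz^2/2$ to every loss. This coordinate stays at zero.

The next result shows that Theorem 1 is tight up to a constant factor. Its proof is the EF21 argument of [9], applied to the stacked local gradients, and is included for completeness.

*Theorem 2:* Let each $f_m$ be $L$-smooth and let $f$ be $\mu$-strongly convex. If $\alpha_k=\alpha$ and $b_k\ge b\ge4\alpha LM$ for all $k$, then Algorithm 1 satisfies

$$f(\theta^k)-f^*\le(1-\alpha\mu)^k\bigl(f(\theta^0)-f^*\bigr).$$

*Proof:* Let $\nu=b/M$, and let $G_k$ be the mean squared innovation remaining after the transmissions of iteration $k$. Then $G_0=0$. The $b$ largest innovations account for at least a fraction $\nu$ of the sum of squares. Together with Young's inequality, this gives

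$$G_{k+1}\le(1-\nu)\bigl(\sqrt{G_k}+\alpha L\|v^k\|\bigr)^2\le\Bigl(1-\frac\nu2\Bigr)G_k+\frac{2\alpha^2L^2}\nu\|v^k\|^2.$$

Smoothness and $\|\nabla f(\theta^k)-v^k\|^2\le G_k$ give

$$f(\theta^{k+1})\le f(\theta^k)-\frac\alpha2\|\nabla f(\theta^k)\|^2+\frac\alpha2G_k-\frac\alpha2(1-\alpha L)\|v^k\|^2.$$

Add $2\alpha/\nu$ times the first inequality to the second. Since $\alpha L\le\nu/4$, the coefficient of $\|v^k\|^2$ is nonpositive. Using $\|\nabla f\|^2\ge2\mu(f-f^*)$, we see that $f(\theta^k)-f^*+2\alpha G_k/\nu$ contracts by the factor $\max\{1-\alpha\mu,1-\nu/4\}=1-\alpha\mu$. ∎

For $1/(4L)<\alpha\le1/L$, the choice $b_k=M$ is GD. Thus, for every constant $\alpha\le1/L$, the smallest cap on $b_k$ under which some stopping rule converges on all problems (1) has order $\lceil\alpha LM\rceil$.

*Corollary 1:* Let $M\ge1/c$, $\kappa=L/\mu\ge16M$, $1\le b\le M$ and $0<\epsilon<c$. Consider Algorithm 1 with a constant step size $\alpha\le1/L$, fixed before the losses, and any stopping rule with $1\le b_k\le b$. Let $K$ be the smallest achievable worst-case number of iterations needed to reduce $f-f^*$ by the factor $\epsilon$, over problems (1) in all dimensions. Then

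$$\frac c{16}\,\frac{M\kappa}b\ln\frac1\epsilon\ \le\ K\ \le\ \Bigl\lceil4\,\frac{M\kappa}b\ln\frac1\epsilon\Bigr\rceil.\tag{18}$$

*Proof:* The upper bound is Theorem 2 with $\alpha=b/(4ML)$.

If $b\le c\alpha LM/2$, then Assumption 1 holds, and by (11) the target is never reached. We may therefore assume $\alpha<2b/(cML)$.

Take $f_m(\theta)=\mu\theta^2/2$ on $\mathbb R$, started at $1$. We claim that the iterates remain positive and that $(1-2\alpha\mu)\theta^k\le\theta^{k+1}<\theta^k$. As long as the iterates decrease, the largest innovation belongs to the oldest stored point. No stored point is then more than $M$ iterations old. Since $\alpha\mu M\le1/16$, each stored point is at most $(1-2\alpha\mu)^{-M}\theta^k\le2\theta^k$. The claim follows by induction.

The relative error after $k$ iterations is therefore at least $(1-2\alpha\mu)^{2k}\ge e^{-8\alpha\mu k}$, which proves the lower bound. ∎

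For a fixed budget $b_k=b$, the total number of transmissions is thus $\Theta(M\kappa\ln(1/\epsilon))$ for every $b$. This is the order required by GD.

For comparison, replace ordering by one uniformly random worker per iteration, initialize the stored gradients to zero, and take $\alpha=1/(16L)$. For every problem (1), Theorem 1 of [7] gives

$$\mathbb E f(\theta^k)-f^*\le C_0\Bigl(1-\min\Bigl\{\frac1{16\kappa},\frac1{8M}\Bigr\}\Bigr)^k,$$

where $C_0$ depends on the instance and the starting point. In the range of Corollary 1, this is $O(\kappa\ln(1/\epsilon))$ transmissions as $\epsilon\to0$. With the same initialization, step size and budget, ordering diverges on (4) whenever $M\ge16/c$.

## IV. A Linear Regression Example

The constant in Theorem 1 is far too small to describe practical systems, and the losses (4) are not quadratic. For a fixed budget, divergence also occurs with moderate constants when all workers hold the same least-squares loss. This example uses unequal initial stored points, which the initialization in [1] permits.

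*Proposition 1:* Let $b\le M/2$ and $N=\lfloor M/b\rfloor$, and suppose that

$$\alpha L>\frac Mb\Bigl(1-\cos\frac\pi N\Bigr).\tag{19}$$

Then there are $\lambda\in(0,L]$ and initial stored points for which Algorithm 1, with $\alpha_k=\alpha$, $b_k=b$ and $f_m(\theta)=\lambda|\theta|^2/2$ on $\mathbb C$, diverges geometrically from $\theta^0=1$.

*Proof:* Put $g=\alpha\lambda b/M$. We seek an orbit $\theta^k=e^{ks}$. Form $N$ groups of $b$ workers, with initial stored points $e^{-s},\ldots,e^{-Ns}$. Any remaining workers store $0$. If the oldest group always transmits, then (2) reduces to

$$e^s-1=-g\sum_{j=0}^{N-1}e^{-js}.$$

For $e^s\ne1$, this is equivalent to

$$2\cosh s-2+g\,(1-e^{-Ns})=0.\tag{20}$$

One solution is $s_0=i\pi/N$ with $g_0=1-\cos(\pi/N)$.

After division by $\lambda|\theta^k|$, the group of age $j$ has innovation norm $|1-e^{-js}|$, and the remaining workers have norm $1$. At $s_0$, the oldest group has norm $2$ and all other workers have strictly smaller norms. The assumed order is therefore correct for every $s$ near $s_0$.

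By the implicit function theorem, (20) has a solution $s(g)$ near $g_0$ with

$$s'(g_0)=\frac2{g_0N-2i\sin(\pi/N)}.$$

This derivative has positive real part, so $\operatorname{Re}s(g)>0$ for $g$ slightly above $g_0$. By (19), such a $g$ corresponds to some $\lambda\le L$. ∎

When $b$ divides $M$ and $b\le M/2$, condition (19) holds if $b\le(2/\pi^2)\alpha LM$. This is within a factor $2\pi^2<20$ of the sufficient condition in Theorem 2. The contraction in that theorem's proof also holds for unequal initial stored points, with $G_0>0$.

## V. Conclusion

For the ordered gradient update with step sizes at most $1/L$ and at least one transmission per iteration, any stopping rule that converges on all problems (1) must permit a peak rate within a constant factor of that of GD. Random selection needs no such bursts, so the obstruction comes from the order itself.

Our results do not bound the average rate of rules that allow occasional large bursts, and they do not cover other server updates. We also leave open whether the statement for arbitrary stopping rules holds for quadratic losses or in a dimension independent of $M$.
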